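# Sharp Limits on Regressor Growth for Normality Tests in Robust Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The skewness and kurtosis test for normality is studied after outlier removal with a fixed cut-off or trimming fraction. The regression has an intercept, a fixed number of predictable regressors and independent normal errors. We determine how far the known conditions on the regressors can be relaxed. Let $L$ bound the order of $|\log\lambda|$ over the non-zero eigenvalues $\lambda$ of the full and the retained information matrices.

First, the test based on least trimmed squares is asymptotically chi-square if $L=\mathrm{o}(n^{1/3})$, with no condition on leverage, moments or stationarity. For robustified least squares, $L=\mathrm{o}(n^{1/4})$ suffices, and so does $L=\mathrm{o}(n^{1/3})$ if the retained leverages are of order $1/n$. Without outlier removal the two exponents are $1/4$ and $1/2$.

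Second, all these rates are sharp. We construct triangular arrays with an intercept and two further regressors in which, at any faster rate, true normality is rejected with probability tending to one.

## 1 Introduction

Regression residuals are often tested for normality after the largest of them have been discarded. Berenguer-Rico and Nielsen [3], see also [4], found how the skewness and kurtosis statistics of [10] must then be rescaled to have a $\chi^2$ limit. They treat two procedures. For robustified least squares (RLS), the regressors may be non-stationary, but they must have small leverage relative to a non-random normalization of polynomial order. For least trimmed squares (LTS), due to [17], the regressors are non-random with bounded fourth moments, as in the estimation theory of [18]; see [7] for estimation with stationary mixing regressors. The proofs use expansions of residual empirical processes in the line of [11, 12], which were developed further in [2].

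We ask how much of this is needed. Consider $y_i=x_i'\beta+\varepsilon_i$ with independent normal errors, an intercept, and a fixed number of regressors that may depend on the past in any way. The cut-off is fixed. Suppose the non-zero eigenvalues of the full and the retained information matrices lie between $\exp\{-\mathrm{O}_{\mathsf P}(L)\}$ and $\exp\{\mathrm{O}_{\mathsf P}(L)\}$, so that polynomial growth corresponds to $L=\log n$. Suppose also that the largest leverage in the final regression is $\mathrm{O}_{\mathsf P}(n^{2\kappa-1})$. With at least two regressors besides the intercept, we show that the test is valid throughout this class if and only if

$$L=\mathrm{o}(n^{\alpha}),$$

where $\alpha$ is given in Table 1. The row OLS refers to the classical test without outlier removal. In that row, at the single point $\kappa=1/4$, sufficiency is proved only up to a logarithmic factor.

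**Table 1: The critical exponent $\alpha$.**

| | balanced leverage, $\kappa=0$ | general $\kappa$ | any leverage, $\kappa=1/2$ |
|---|---|---|---|
| OLS | $1/2$ | $\min(1/2,\ 3/4-\kappa)$ | $1/4$ |
| RLS | $1/3$ | $\min(1/3,\ 3/4-\kappa)$ | $1/4$ |
| LTS | $1/3$ | $1/3$ | $1/3$ |

Thus the procedure determines the range of validity of the test, as well as its scaling. With balanced leverage, outlier removal narrows that range. With unrestricted leverage, LTS widens it and RLS does not. The positive results need no limit theory for the coefficient estimators. They show, for example, that the LTS test is valid in autoregressions with unit roots and for every non-random design of fixed dimension.

The counterexamples exploit a known feature of common explosive roots: a linear combination of predictable regressors can depend on future errors, see [15, 16]. Reverse martingales are used in that context in [16]. The role of logarithmic eigenvalue growth in least squares goes back to [13], and [5] shows that self-normalized martingales have no non-trivial scale-free bound in dimension above one. We use a non-linear feedback to align the fitted values with the local fluctuations of the empirical process at the cut-off. These are the fluctuations behind Bahadur's representation [1]. There are analogues of the exponents $1/2$ and $1/3$ for non-random designs of growing dimension $p$. A bias governed by $p^2/n$ is found in [14], and $p^3\log^2p/n\to0$ is a sufficient condition in [6]. Here the dimension is fixed, and each exponent is shown to be necessary.

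The model and the tests are set out in §2. Validity is established in §3 and the counterexamples are given in §4. Appendices A and B contain the respective proofs.

## 2 Normality Tests in Robust Regressions

### 2.1 Model and notation

Let

$$y_i=x_i'\beta+\varepsilon_i,\qquad x_i=(1,z_i')'\in\mathbb R^k,\qquad i=1,\dots,n,\tag{2.1}$$

with $k$ fixed. The variables and the filtration may depend on $n$.

**Assumption 2.1.** *There is a filtration $\mathcal F_i$ such that $x_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$ and $\mathsf N(0,\sigma^2)$.*

Let $e$ be standard normal with density $\varphi$. For a fixed cut-off $c>0$ put $\tau_p=\mathsf E e^p1_{(|e|\le c)}$. Integration by parts gives

$$\tau_{p+1}=p\tau_{p-1}-2c^p\varphi(c)\qquad\text{for odd }p.\tag{2.2}$$

Each procedure retains a set $I$ of observations.

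- **OLS** retains all observations, and $c=\infty$.
- **RLS** retains $I=\{i:|\tilde\varepsilon_i|\le c\tilde\sigma\}$, with $c<\infty$. Here $\tilde\varepsilon_i$ are the full sample least squares residuals and $\tilde\sigma^2=n^{-1}\sum_{i=1}^n\tilde\varepsilon_i^2$.
- **LTS** retains a set of $h=\lceil n\tau_0\rceil$ observations with the smallest residual sum of squares, with $c<\infty$. Any measurable choice among minimizers is allowed.

Least squares on $I$ then gives residuals $\hat\varepsilon_i$, $i\in I$. They are unique even if the regressors are collinear.

### 2.2 Test statistics

Define $M_p=\sum_{i\in I}\hat\varepsilon_i^p$, $\hat\sigma^2=(\tau_0/\tau_2)M_2/M_0$ and $\hat\mu_p=M_p/(M_0\hat\sigma^p)$. The statistics are

$$\hat T_3=n^{1/2}\tau_0\hat\mu_3/\omega_3,\qquad \hat T_4=n^{1/2}(\tau_0\hat\mu_4-\tau_4)/\omega_4,\qquad \hat T^2=\hat T_3^2+\hat T_4^2,$$

where $\omega_p^2=\mathsf E\psi_p^2(e)$ for the following functions. For OLS, $\psi_3(e)=e^3-3e$ and $\psi_4(e)=e^4-6e^2+3$. Otherwise let

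$$q_3(e)=e^3-ae,\qquad q_4(e)=e^4-2(\tau_4/\tau_2)e^2+\tau_4/\tau_0,$$

with $a=3\tau_2/\tau_0$ for RLS and $a=\tau_4/\tau_2$ for LTS. Then

$$\begin{aligned}
\text{RLS:}\quad&\psi_3(e)=q_3(e)1_{(|e|\le c)}+2\varphi(c)q_3(c)e, &&\psi_4(e)=q_4(e)1_{(|e|\le c)}+c\varphi(c)q_4(c)(e^2-1),\\
\text{LTS:}\quad&\psi_3(e)=q_3(e)1_{(|e|\le c)}, &&\psi_4(e)=q_4(e)1_{(|e|\le c)}-q_4(c)\{1_{(|e|\le c)}-\tau_0\}.
\end{aligned}$$

In both cases $q_3(c)>0$, because $\tau_2<c^2\tau_0/3$ and $\tau_4<c^2\tau_2$. The function $\psi_3$ is odd, and $\psi_4$ is even with mean zero. Hence

$$T_{p,n}=\omega_p^{-1}n^{-1/2}\textstyle\sum_{i=1}^n\psi_p(\varepsilon_i/\sigma),\qquad p=3,4,$$

converge to independent standard normal variables.

**Remark 1.** These are the normalizations of [3], except for the LTS kurtosis. There, display (4.11) of [3] disagrees with the vector at the end of the proof of its Lemma B.10, and Lemma A.5 below gives a function that differs from both. At $\tau_0=0.95$ we get $\omega_4^2/\tau_0^2\approx1.61$, against $2.05$ in Table 1 of [3]. No novelty is claimed for the normalizations; see also [4].

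### 2.3 Growth and leverage

Write $S=\sum_{i=1}^nx_ix_i'$ and $S_I=\sum_{i\in I}x_ix_i'$, and let $S_I^+$ be the Moore–Penrose inverse.

**Assumption 2.2.** *Let $L=L_n\ge\log n$ be non-random and let $0\le\kappa\le1/2$. Suppose*

*(i) growth: for some non-random invertible $N=N_n$, the maximum of $|\log\lambda|$ over the non-zero eigenvalues $\lambda$ of $N'SN$ and $N'S_IN$ is $\mathrm{O}_{\mathsf P}(L)$;*

*(ii) leverage: $\max_{i\in I}x_i'S_I^+x_i=\mathrm{O}_{\mathsf P}(n^{2\kappa-1})$.*

Leverages never exceed one, so (ii) is no restriction when $\kappa=1/2$.

## 3 Validity of the Tests

**Theorem 3.1.** *Let Assumptions 2.1, 2.2 hold with $L=\mathrm{o}(n^\alpha)$, where $\alpha$ is given in Table 1. For OLS suppose $\kappa\ne1/4$. Then $\hat T_p=T_{p,n}+\mathrm{o}_{\mathsf P}(1)$ for $p=3,4$, so that $\hat T^2$ is asymptotically $\chi^2_2$. More precisely,*

$$\hat T_p-T_{p,n}=\begin{cases}\mathrm{O}_{\mathsf P}\{(L^3/n)^{1/4}\}&\text{for LTS},\\ \mathrm{O}_{\mathsf P}\{(L^3/n)^{1/4}+L^2n^{2\kappa-3/2}\}&\text{for RLS}.\end{cases}$$

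In two situations nothing need be assumed about growth or leverage.

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose that either (a) all $x_i$ are $\mathcal F_0$-measurable, or (b) $k=2$ and the procedure is OLS or RLS. Then the conclusions of Theorem 3.1 hold with $L=\log n$ and $\kappa=1/2$.*

The growth condition involves the retained set, but it can often be checked from the size of the regressors alone.

**Lemma 3.3.** *Let Assumption 2.1 hold and let $\log\max_i|x_i|=\mathrm{O}_{\mathsf P}(L)$, where $\log n\le L=\mathrm{o}(n)$. Then Assumption 2.2(i) holds for all three procedures if either*

*(a) the regressors are integers; or*

*(b) there are fixed $q\in\mathbb N$ and $C>0$ such that, for $i>q$, almost surely $\mathsf P(|b'z_i-t|\le\eta\mid\mathcal F_{i-q})\le C\eta$ for all unit vectors $b$, all $t\in\mathbb R$ and all $\eta>0$.*

**Remark 2.** Condition (b) holds for autoregressions of fixed order with bounded coefficients and fixed $\sigma$. With bounded initial values, stationary roots and unit roots give $L=\log n$. A first order autoregression with root $1+n^{-\vartheta}$, $0<\vartheta<1$, gives $L=n^{1-\vartheta}$. The LTS test is then valid for $\vartheta>2/3$.

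**Remark 3.** Suppose, as in [3], that $N'SN$ has a positive definite limit and that $\max_i|N'x_i|=\mathrm{O}_{\mathsf P}(n^{\kappa-1/2})$ with $\kappa<1/4$. Then RLS retains all $i$ with $|\varepsilon_i|\le\sigma c/2$, with probability tending to one. By the martingale law of large numbers, these observations carry a fixed share of the information. So Assumption 2.2 holds with $L=\log n$. The RLS result in [3] is also uniform in $c\ge c_0$, which we do not consider.

**Remark 4.** For OLS with $\kappa=1/4$, Lemma A.6 gives validity when $L=\mathrm{O}(n^{1/2}/\log^3n)$.

## 4 Counterexamples

### 4.1 The regressors

Let $\beta=0$ and $\sigma=1$, so that $y_i=\varepsilon_i$. Choose integers $J$ and $\nu\ge0$ with

$$\log n\le J\le n^{3/5},\qquad\nu=\mathrm{o}(n),\tag{4.1}$$

and put $m=\lfloor n/(2J)\rfloor$. Split the sample into consecutive blocks $B_0,\dots,B_{J+1}$. Block $B_0$ has $\nu$ observations, each of $B_1,\dots,B_J$ has $m$, and $B_{J+1}$ has the rest, about $n/2$.

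At the end of block $j\in\{1,\dots,J\}$, compute a statistic $H_j$ from that block. Record the digit $d_j=1$ if $H_j\ge0$ and $d_j=-1$ otherwise. Define

$$s_1=0,\qquad s_{j+1}=2(s_j+d_j),\qquad x_i=(1,2^j,s_j)'\quad\text{for }i\in B_j,\ 1\le j\le J+1.\tag{4.2}$$

If $\nu>0$, put $x_i=(1,0,-D_0)'$ on $B_0$, where $D_0=\lceil(n/\nu)^{1/2}\rceil$.

The regressors are a constant, an exponential trend and an explosive process driven by past observations. Assumption 2.1 holds. By Lemma 3.3(a), Assumption 2.2(i) holds with $L=J$.

Multiply the second regressor by $\sum_{l=1}^J2^{-l}d_l$ and subtract the third. The result equals $D_0$ on $B_0$, zero on $B_{J+1}$, and

$$D_j=\textstyle\sum_{l=j}^J2^{j-l}d_l=d_j+D_{j+1}/2\qquad\text{on }B_j,\ 1\le j\le J,\tag{4.3}$$

where $D_{J+1}=0$. Thus the fitted value in a block can depend on the digit computed from that same block. We use three choices of $H_j$.

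**Example 1.** *Feedback from the cut-off.* Let $H_j=m^{-1/2}\sum_{i\in B_j}\varepsilon_i+W_j$, where

$$W_j=m^{-1/4}\textstyle\sum_{i\in B_j}\big\{1_{(||\varepsilon_i|-c|\le2m^{-1/2})}-\mathsf P(||e|-c|\le2m^{-1/2})\big\}.$$

**Example 2.** *Feedback from mean and variance.* Let $H_j=m^{-1/2}\sum_{i\in B_j}(\varepsilon_i+\varepsilon_i^2-1)$.

**Example 3.** *Feedback from skewness.* Let $H_j=m^{-1/2}\sum_{i\in B_j}(\varepsilon_i-\bar\varepsilon_j)^3$, where $\bar\varepsilon_j$ is the block mean.

### 4.2 Failure of the tests

The first result shows that the remainder $(L^3/n)^{1/4}$ in Theorem 3.1 is attained.

**Theorem 4.1.** *Consider Example 1 with $\nu=0$ and $J$ as in (4.1). For both RLS and LTS, Assumptions 2.1, 2.2 hold with $L=J$ and $\kappa=0$, and*

$$\hat T_3=T_{3,n}+\{\delta+\mathrm{o}_{\mathsf P}(1)\}\Big(\frac{J^3}{n}\Big)^{1/4},\qquad\delta=\frac{3\varphi(c)q_3(c)}{2^{1/4}\pi\{1+8\varphi(c)\}\omega_3}>0.$$

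The second result shows that every entry of Table 1 is sharp.

**Theorem 4.2.** *Fix one of the three procedures and $\kappa\in[0,1/2]$, and take $\alpha$ from Table 1.*

*(a) If $L/n^\alpha\to\infty$, there is a model with $k=3$ satisfying Assumptions 2.1, 2.2 in which $\hat T^2\to\infty$ in probability.*

*(b) If $L=n^\alpha$, then for all $t,\epsilon>0$ there is such a model with $\liminf_n\mathsf P(\hat T^2>t)\ge1-\epsilon$.*

If $L$ is not $\mathrm{o}(n^\alpha)$, apply (b) along a subsequence on which $L/n^\alpha$ is bounded away from zero, and take $z_i=0$ for the other $n$. Zero regressors can be added if $k>3$. This gives the necessity stated in §1.

**Remark 5.** Outlier removal can itself cause the failure. In Example 1 with $\nu=0$ and $J=\lceil n^{2/5}\rceil$, the classical test is asymptotically $\chi^2_2$. On the same data, both robust tests reject with probability tending to one.

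**Remark 6.** The exponent $3/4-\kappa$ for RLS arises because selection and testing use different estimators. In Example 3 the first regression ignores the feedback, while the second produces large residuals among the retained observations of $B_0$. Under LTS this cannot happen, since the retained residuals are the smallest ones.

**Remark 7.** The regressors alone do not reveal the problem. When $\nu=0$, a random change of basis makes them bounded with a positive definite limiting second moment matrix, see Lemma B.1. Moreover, replacing the digits by independent copies leaves the distribution of the regressors unchanged, and makes the test valid by Theorem 3.2(a). Consider any critical values that depend only on the regressors and are bounded in probability in this second model. They reject with probability tending to one in the model of Theorem 4.2(a).

**Remark 8.** The thresholds concern the worst case in the class. Particular explosive models can behave well, see [8]. Theorem 3.2(b) shows that $k=3$ is the smallest dimension of a counterexample for OLS and RLS. We do not determine the threshold for LTS with $k=2$.

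## A Proof of Validity Results

Given the regressors, the procedures and statistics are unchanged if $y_i$ is replaced by $\varepsilon_i/\sigma$. We therefore take $\beta=0$ and $\sigma=1$. Throughout, Assumption 2.1 holds, $\log n\le L=\mathrm{o}(n)$, and

$$\Delta=n^{1/4}L^{3/4},\qquad\text{so that}\qquad L=\mathrm{o}(\Delta),\quad\Delta=\mathrm{o}\{(nL)^{1/2}\}.$$

The symbols $C,c_1$ denote positive constants that may change, and "whp" means with probability tending to one. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$. We write $[v]_K$ for $v$ with each entry clipped to $[-K,K]$. The operator $\mathsf E_e$ integrates over $e$ with all other arguments held fixed.

### A.1 Approximation by predictable sequences

Let $X$ have rows $x_i'$, and let $\tilde v\in\mathbb R^n$ be the full sample fitted values. Let $\hat b$ be the shortest least squares solution on $I$ with regressors $N'x_i$, where $N$ is the identity under Theorem 3.2. Put $\hat v=[XN\hat b]_n$.

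This clipping is harmless. Whp $|\varepsilon|\le2n^{1/2}$, and then the fitted values and residuals on $I$ are at most $2n^{1/2}$. Any clipped entry has a larger residual, both before and after clipping.

Call a random vector $v\in\mathbb R^n$ *admissible* if, for every $\epsilon>0$, there is a constant $C$ with the following property. For large $n$ there is a list of at most $\exp(CL)$ predictable sequences such that, with probability at least $1-\epsilon$, some member $t$ has $\|v-t\|_\infty\le n^{-2}$. Clipping preserves admissibility. A constant vector whose common entry is $\mathrm{O}_{\mathsf P}(1)$ is admissible, by rounding.

**Lemma A.1.** *Under Assumption 2.2(i), the vectors $\tilde v$, $\hat v$ and all random $v$ in the column space of $X$ with $|v|=\mathrm{O}_{\mathsf P}(n)$ are admissible. Under the conditions of Theorem 3.2, $\tilde v$ and $\hat v$ are admissible with $L=\log n$, in case (b) after changing $\hat v$ outside $I$.*

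**Proof of Lemma A.1:** 1. *Assumption 2.2(i).* Before clipping, each vector has the form $XNb$. Here $|b|$ is at most $|\varepsilon|$ or $|v|$, divided by the square root of the smallest non-zero eigenvalue of $N'SN$ or $N'S_IN$. Also $|N'x_i|^2\le\lambda_{\max}(N'SN)$. So, for large $C$ and with probability at least $1-\epsilon$, both $|b|$ and $\max_i|N'x_i|$ are at most $\exp(CL)$. Let $b$ run through a non-random net of that ball with mesh $n^{-2}\exp(-CL)$. It needs at most $\{3n^2\exp(2CL)\}^k$ points.

2. *Case (a).* The $\mathrm{O}(n^4)$ hyperplanes $x_i'b=l/n^2$, with $i\le n$ and integer $|l|\le n^3$, generate $\mathrm{O}(n^{4k})$ sign patterns in $\mathbb R^k$. Hence $[Xb]_n$, rounded down to multiples of $n^{-2}$, takes $\mathrm{O}(n^{4k})$ values. Listed in lexicographic order, these are $\mathcal F_0$-measurable.

3. *Case (b).* For $g_0,g_1\in n^{-6}\mathbb Z\cap[-n,n]$ and $i_0<i_1$, list the constant sequence $g_0$ and the sequence

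$$t_i=g_0+(g_1-g_0)1_{(i\ge i_1)}\frac{z_i-z_{i_0}}{z_{i_1}-z_{i_0}},$$

reading the ratio as zero if its denominator vanishes. These are polynomially many predictable sequences.

Let $i_0=\min I$, and let $i_1$ be the first index in $I$ with $|\hat v_{i_1}-\hat v_{i_0}|>n^{-2}/2$. If there is none, a constant approximates $\hat v$ on $I$. Otherwise, for $i\in I$ the ratio equals $(\hat v_i-\hat v_{i_0})/(\hat v_{i_1}-\hat v_{i_0})$, which is at most $4n^3$ in absolute value. Rounding $\hat v_{i_0},\hat v_{i_1}$ to $g_0,g_1$ gives $|t_i-\hat v_i|\le n^{-2}$ on $I$. Outside $I$ redefine $\hat v_i=t_i$. For $\tilde v$ use the same argument with all indices in place of $I$. □

For RLS, the proofs in this appendix use the values of $\hat v$ outside $I$ only through admissibility, so the change in case (b) is allowed.

### A.2 A martingale bound and an expansion

Call $g(e,t)$, with $t$ of fixed dimension, *regular* if it is a sum of boundedly many terms of the form

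$$\phi(e,t)\qquad\text{or}\qquad\phi(e,t)1_{\{|e-u(t)|\le r(t)\}}.$$

Here $|\phi|\le C$, $\phi$ is $Cn$-Lipschitz in $t$, and $u,r$ are $C$-Lipschitz. The function $g$ may depend on $n$. In applications, an argument that lies whp in a bounded interval is understood to be clipped to it. In particular, cut-offs are clipped to $[c/2,2c]$.

**Lemma A.2.** *Let $g$ be regular, and let $\theta_i$ collect the $i$th entries of a fixed number of admissible vectors. Then*

$$\textstyle\sum_{i=1}^n\{g(\varepsilon_i,\theta_i)-\mathsf E_eg(e,\theta_i)\}=\mathrm{O}_{\mathsf P}(1)\big[L+\{L\sum_{i=1}^n\mathsf E_eg^2(e,\theta_i)\}^{1/2}\big].$$

**Proof of Lemma A.2:** 1. *Listed sequences.* Consider a martingale $Y_n$ with increments bounded by $B$ and predictable variation $\langle Y\rangle_n$. Freedman's inequality [9] states that

$$\mathsf P(|Y_n|\ge x,\ \langle Y\rangle_n\le y)\le2\exp[-x^2/\{2(y+Bx)\}].$$

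For $x=K\{L+(Ly)^{1/2}\}$ the right side is at most $2\exp\{-\min(K^2,K/B)L/4\}$. Take a union over the integers $1\le y\le Cn$ and over the product of the approximating lists. For large $K$, the asserted bound then holds whp, with a fixed constant, for all listed sequences $(t_i)$ simultaneously. This step uses only that $g$ is bounded.

2. *Oscillation.* If $\|t'-t\|_\infty\le n^{-2}$, then $|g(e,t')-g(e,t)|$ is at most

$$G(e,t)=C/n+C\textstyle\sum1_{\{||e-u(t)|-r(t)|\le Cn^{-2}\}},$$

where the sum runs over the indicator terms of $g$. The function $G$ is bounded and $\mathsf E_eG\le C/n$. Item 1 applied to $G$ gives $\sum_iG(\varepsilon_i,t_i)\le CL$ whp for all listed sequences. So passing from $(t_i)$ to $(\theta_i)$ changes the centred sum by at most $CL$, and the sum of second moments by at most $C$. □

For $c<\infty$ and $p=0,\dots,4$, define

$$g_p(e;u,v,r)=(e-v)^p1_{(|e-u|\le r)}-e^p1_{(|e|\le c)}.$$

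For vectors $u,v$ and weights $w$, which equal one unless stated otherwise, put

$$R_p(u,v,r)=\textstyle\sum_{i=1}^nw_i\{g_p(\varepsilon_i;u_i,v_i,r)-\mathsf E_eg_p(e;u_i,v_i,r)\}.$$

**Lemma A.3.** *Let $u,u^\circ,v\in[-1,1]^n$ and $w\in[-2,2]^n$ be admissible. Let $r$ be random, and suppose $|u|^2+|v|^2+n(r-c)^2=\mathrm{O}_{\mathsf P}(L)$. Then*

$$\textstyle\sum_iw_ig_p(\varepsilon_i;u_i,v_i,r)=\sum_iw_ib_{pi}+R_p(u,v,r)+\mathrm{O}_{\mathsf P}(L),\tag{A.1}$$

*where $b_{pi}=2c^p\varphi(c)u_i-p\tau_{p-1}v_i$ for odd $p$ and $b_{pi}=2c^p\varphi(c)(r-c)$ for even $p$. Further,*

$$R_p(u,v,r)-R_p(u^\circ,0,c)=\mathrm{O}_{\mathsf P}(1)\big\{L+L^{1/2}(n^{1/2}|u-u^\circ|+n|r-c|)^{1/2}\big\}.\tag{A.2}$$

*In particular, $R_p(u,v,r)=\mathrm{O}_{\mathsf P}(\Delta)$.*

**Proof of Lemma A.3:** The integral $\int_{u-r}^{u+r}(e-v)^p\varphi(e)de$ has bounded second derivatives on $[-1,1]^2\times[c/2,2c]$. Its Taylor expansion at $(0,0,c)$ gives (A.1). Next,

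$$\mathsf E_e\{g_p(e;u_i,v_i,r)-g_p(e;u_i^\circ,0,c)\}^2\le C(v_i^2+|u_i-u_i^\circ|+|r-c|).$$

Only $|e|\le2c+1$ contributes, so the weighted difference is regular. Lemma A.2 and the Cauchy–Schwarz inequality give (A.2). For the last claim take $u^\circ=0$ and note that $R_p(0,0,c)=0$. □

### A.3 Size of the fitted values

For the rest of §A.3 and in §A.4, assume either Assumption 2.2(i) or the conditions of Theorem 3.2. For RLS put $u=\tilde v$ and $r=c\tilde\sigma$. For LTS put $u=\hat v$, and let $r$ be the $h$th smallest of the $|\varepsilon_i-\hat v_i|$.

**Lemma A.4.** *(a) $|\tilde v|^2=\mathrm{O}_{\mathsf P}(L)$ and $n(\tilde\sigma-1)=\frac12\sum_i(\varepsilon_i^2-1)+\mathrm{O}_{\mathsf P}(L)$.*

*(b) For RLS and LTS, $I=\{i:|\varepsilon_i-u_i|\le r\}$ whp, and $|[u]_1|^2+|[\hat v]_1|^2+n(r-c)^2=\mathrm{O}_{\mathsf P}(L)$.*

*(c) For RLS, $\sum_{i\in I}\hat v_i^2=\mathrm{O}_{\mathsf P}(L)$.*

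**Proof of Lemma A.4:** 1. *Full sample fit.* This is a bound of the type in [13]. For predictable $t$, the variable $\exp(t'\varepsilon-|t|^2/2)$ has mean one. By Markov's inequality and a union bound, $t'\varepsilon-|t|^2/2\le CL$ whp on the list approximating $\tilde v$. Replacing the approximating $t$ by $\tilde v$ changes the left side by $\mathrm{O}(1)$. Since $\tilde v'\varepsilon=|\tilde v|^2$ and $n\tilde\sigma^2=|\varepsilon|^2-|\tilde v|^2$, part (a) follows. Only the admissibility of $\tilde v$ was used.

2. *Second stage of RLS.* Let $w=[\hat v]_{1+8c}$. The normal equations give

$$\textstyle\sum_I\hat v_i^2=\sum_I\hat v_i\varepsilon_i=\sum_I\{w_i\tilde\varepsilon_i+(\hat v_i-w_i)\tilde\varepsilon_i+\hat v_i\tilde v_i\}.$$

Whp $|\tilde\varepsilon_i|\le2c$ on $I$, and then $(\hat v_i-w_i)\tilde\varepsilon_i\le\hat v_i^2/4$. Also $\hat v_i\tilde v_i\le\hat v_i^2/4+\tilde v_i^2$. Hence

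$$\textstyle\frac12\sum_I\hat v_i^2\le\sum_Iw_i\tilde\varepsilon_i+|\tilde v|^2=\mathrm{O}_{\mathsf P}(1)(L+L^{1/2}|w|).\tag{A.3}$$

The last step uses Lemma A.2, part (a) and the bound $|\mathsf E_e(e-s)1_{(|e-s|\le r)}|\le C|s|$.

Next, $\mathsf E_e1_{(|e-s|\le r)}\ge c_1(1-s^2)$ for all real $s$ and $r\ge c/2$. So Lemma A.2 also gives

$$\textstyle\sum_I\hat v_i^2\ge\sum_Iw_i^2\ge c_1|w|^2-C|\tilde v|^2-\mathrm{O}_{\mathsf P}(1)(L+L^{1/2}|w|).$$

Together with (A.3), this shows $|w|^2=\mathrm{O}_{\mathsf P}(L)$. Parts (b) and (c) follow for RLS.

3. *The LTS fit.* Let $r_0$ be the $h$th smallest $|\varepsilon_i|$, so that $r_0\to c$ in probability. Put $\rho(s)=\min(s^2,r_0^2)$. Optimality of $I$ gives

$$\textstyle\sum_i\rho(\varepsilon_i-\hat v_i)\le\sum_I\hat\varepsilon_i^2+(n-h)r_0^2\le\sum_i\rho(\varepsilon_i).\tag{A.4}$$

The function $g=\rho(e-v)-\rho(e)$ is regular in $(v,r_0)$ and satisfies $|g|\le C|[v]_1|$. Its mean is

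$$\mathsf E_eg=\int_0^{r_0}2s\int_0^{|v|}\{\varphi(s-t)-\varphi(s+t)\}\,dt\,ds\ge c_1[v]_1^2.$$

Indeed, the inner integrand is non-negative, and it is at least $c_1t$ for $t\le1$ and $c/4\le s\le c/2$. By (A.4) and Lemma A.2, $|[\hat v]_1|^2=\mathrm{O}_{\mathsf P}(1)(L+L^{1/2}|[\hat v]_1|)$. Thus $|[\hat v]_1|^2=\mathrm{O}_{\mathsf P}(L)$.

4. *The LTS cut-off.* Only $\mathrm{O}_{\mathsf P}(L)$ indices have $|\hat v_i|>1$. By Lemma A.3 with $p=0$, the number of $i$ with $|\varepsilon_i-\hat v_i|\le c\pm(L/n)^{1/2}$ is

$$n\tau_0\pm2\varphi(c)(nL)^{1/2}+\mathrm{O}_{\mathsf P}(n^{1/2}+\Delta).$$

The error is $\mathrm{o}_{\mathsf P}\{(nL)^{1/2}\}$, so $|r-c|\le(L/n)^{1/2}$ whp.

5. *Ties.* The set $I$ consists of $h$ smallest absolute residuals, since otherwise an exchange would lower the sum of squares. Suppose $i\in I$ and $j\notin I$ both have absolute residual $r>0$. The exchanged set is then optimal with the same coefficient vector. Subtracting the two sets of normal equations gives $x_i(\varepsilon_i-\hat v_i)=x_j(\varepsilon_j-\hat v_j)$. The intercept makes the residuals equal, so $x_i=x_j$ and $\varepsilon_i=\varepsilon_j$. This event has probability zero. □

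### A.4 Power sums of the retained residuals

For RLS and LTS define

$$\mathcal B=\{i:\max(|u_i|,|\hat v_i|)>1\},\qquad Q=\textstyle\sum_{i\in I\cap\mathcal B}\hat\varepsilon_i^4,\qquad R_p=R_p([u]_1,[\hat v]_1,r).$$

**Lemma A.5.** *For RLS and LTS,*

$$n(r-c),\quad M_0-n\tau_0,\quad M_2-n\tau_2,\quad M_4-n\tau_4-Q\quad\text{are}\quad\mathrm{O}_{\mathsf P}(n^{1/2}+\Delta),\tag{A.5}$$

$$M_3=\textstyle\sum_i\psi_3(\varepsilon_i)+R_3-aR_1+\mathrm{O}_{\mathsf P}(1)(L+Q),\tag{A.6}$$

$$M_4-2(\tau_4/\tau_2)M_2+(\tau_4/\tau_0)M_0=\textstyle\sum_i\psi_4(\varepsilon_i)+Q+\mathrm{O}_{\mathsf P}(\Delta).\tag{A.7}$$

*For LTS, $Q=\mathrm{O}_{\mathsf P}(L)$. For RLS under Assumption 2.2(ii), $Q=\mathrm{O}_{\mathsf P}(L+L^2n^{2\kappa-1})$.*

**Proof of Lemma A.5:** 1. *The set $\mathcal B$* has $\mathrm{O}_{\mathsf P}(L)$ elements by Lemma A.4. For LTS the retained residuals are at most $r$, so $\sum_{I\cap\mathcal B}|\hat\varepsilon_i|^p=\mathrm{O}_{\mathsf P}(L)$ for $p\le4$.

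For RLS we have $|\hat\varepsilon_i|\le r+|\hat v_i-\tilde v_i|$ on $I$, and $\sum_I(\hat v_i-\tilde v_i)^2=\mathrm{O}_{\mathsf P}(L)$. So the same sum is $\mathrm{O}_{\mathsf P}(L)$ for $p\le2$, and it is at most $Q+\mathrm{O}_{\mathsf P}(L)$ for $p=3$. On $I$ the difference $\hat v_i-\tilde v_i$ is linear in $x_i$, whence

$$\textstyle\sum_I(\hat v_i-\tilde v_i)^4\le\max_Ix_i'S_I^+x_i\,\{\sum_I(\hat v_i-\tilde v_i)^2\}^2.$$

This gives the bound on $Q$.

2. *Expansion.* Clipping $u$ and $\hat v$ to $[-1,1]$ changes only the terms in $\mathcal B$, and the clipped terms are bounded. Hence

$$M_p=\textstyle\sum_i(\varepsilon_i-[\hat v_i]_1)^p1_{(|\varepsilon_i-[u_i]_1|\le r)}+\sum_{I\cap\mathcal B}\hat\varepsilon_i^p+\mathrm{O}_{\mathsf P}(L).$$

Let $A_p=\sum_i\{\varepsilon_i^p1_{(|\varepsilon_i|\le c)}-\tau_p\}$, $U=\sum_i[u_i]_1$ and $V=\sum_i[\hat v_i]_1$. Lemma A.3 gives $R_p=\mathrm{O}_{\mathsf P}(\Delta)$ and

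$$M_p-n\tau_p=A_p+R_p+\sum_{I\cap\mathcal B}\hat\varepsilon_i^p+\mathrm{O}_{\mathsf P}(L)+\begin{cases}2c^p\varphi(c)U-p\tau_{p-1}V,&p\text{ odd},\\2c^p\varphi(c)n(r-c),&p\text{ even}.\end{cases}\tag{A.8}$$

The intercept gives $M_1=0$, so that $M_3=M_3-aM_1$.

3. *RLS.* Since $\sum_i\tilde v_i=\sum_i\varepsilon_i$ and $|\tilde v_i-[\tilde v_i]_1|\le\tilde v_i^2$, we have $U=\sum_i\varepsilon_i+\mathrm{O}_{\mathsf P}(L)$. In $M_3-aM_1$, the coefficient of $V$ is $a\tau_0-3\tau_2=0$ and that of $U$ is $2\varphi(c)q_3(c)$. This gives (A.6). Inserting $n(r-c)=(c/2)\sum_i(\varepsilon_i^2-1)+\mathrm{O}_{\mathsf P}(L)$ in (A.8) gives (A.5) and (A.7).

4. *LTS.* Here $U=V$. By (2.2), its coefficient in $M_3-aM_1$ is $a\tau_2-\tau_4=0$, which gives (A.6). Since $M_0=h$, the case $p=0$ of (A.8) shows $2\varphi(c)n(r-c)=-A_0+\mathrm{O}_{\mathsf P}(\Delta)$. Inserting this for $p=2,4$ gives (A.5) and (A.7). □

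**Lemma A.6.** *For OLS under Assumption 2.2(ii), let $\Lambda=L+L^{3/2}n^{\kappa-1/2}\log^4n$. Then*

$$M_2=\textstyle\sum_i\varepsilon_i^2+\mathrm{O}_{\mathsf P}(L),\quad M_3=\sum_i\psi_3(\varepsilon_i)+\mathrm{O}_{\mathsf P}(\Lambda),\quad M_4=\sum_i\varepsilon_i^4+\sum_i\tilde v_i^4+\mathrm{O}_{\mathsf P}(\Lambda),$$

*where $\sum_i\tilde v_i^4=\mathrm{O}_{\mathsf P}(L^2n^{2\kappa-1})$. If $\kappa\ne1/4$ and $L=\mathrm{O}(n^\alpha\log n)$, then $\Lambda=L+\mathrm{o}(n^{1/2})$.*

**Proof of Lemma A.6:** 1. *Maximal fit.* Lemma A.4(a) and the leverage bound give $\|\tilde v\|_\infty^2=\mathrm{O}_{\mathsf P}(Ln^{2\kappa-1})$. The claims about $M_2$ and $\sum_i\tilde v_i^4$ follow. Put $t=L^{1/2}n^{\kappa-1/2}\log n$, so that $\Lambda=L(1+t\log^3n)$. Whp, $\|\tilde v\|_\infty\le t$ and $\|\varepsilon\|_\infty\le\log n$.

2. *Linear terms.* For $l=1,2,3$, apply Lemma A.2 to the regular function $[v]_t[e]_{\log n}^l/(t\log^3n)$. Clipping $e$ changes its moments by $\mathrm{o}(1/n)$. Hence $\sum_i\tilde v_i(\varepsilon_i^l-\mathsf Ee^l)=\mathrm{O}_{\mathsf P}(\Lambda)$.

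3. *Other terms.* We have $\sum_i\tilde v_i^2\varepsilon_i^2=\mathrm{O}_{\mathsf P}(\Lambda)$. For $t\le1$ this follows from Lemma A.2 applied to $[v]_t^2[e]_{\log n}^2/(t\log^3n)$. For $t>1$ the sum is at most $|\tilde v|^2\log^2n$. Further, $\tilde v_i^2|\varepsilon_i|\le\tilde v_i^2(1+\varepsilon_i^2)$ and $\sum_i|\tilde v_i|^3(1+|\varepsilon_i|)=\mathrm{O}_{\mathsf P}(Lt\log n)$. Now expand $(\varepsilon_i-\tilde v_i)^p$ and use $\sum_i\tilde v_i=\sum_i\varepsilon_i$.

4. *Order of $\Lambda$.* Up to logarithms, $\Lambda-L$ is at most $n^{1/4+\kappa}$ if $\kappa<1/4$, and at most $n^{5/8-\kappa/2}$ if $\kappa>1/4$. Both exponents are below $1/2$. □

### A.5 Proof of the results in §3

**Proof of Theorems 3.1 and 3.2:** For RLS and LTS, Lemma A.5 and the rate condition give $\Delta+Q=\mathrm{o}_{\mathsf P}(n^{1/2})$. For OLS, all remainders in Lemma A.6, including $\sum_i\tilde v_i^4$, are $\mathrm{o}_{\mathsf P}(n^{1/2})$. In each case $M_p/n=\tau_p+\mathrm{O}_{\mathsf P}(n^{-1/2})$ for $p\le4$. Since $\tau_0\hat\mu_4=(\tau_2^2/\tau_0)M_4M_0/M_2^2$, Taylor expansion gives

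$$\begin{aligned}\omega_3\hat T_3&=n^{-1/2}M_3+\mathrm{O}_{\mathsf P}(n^{-1/2}),\\ \omega_4\hat T_4&=n^{-1/2}\{M_4-2(\tau_4/\tau_2)M_2+(\tau_4/\tau_0)M_0\}+\mathrm{O}_{\mathsf P}(n^{-1/2}).\end{aligned}$$

Insert Lemma A.5 or A.6, and note that $n^{-1/2}\Delta=(L^3/n)^{1/4}$. □

**Proof of Lemma 3.3:** Let $N$ be the identity. All eigenvalues are at most $n\max_i|x_i|^2=\exp\{\mathrm{O}_{\mathsf P}(L)\}$. It therefore suffices to bound the product of the non-zero eigenvalues below by $n^{-C}$.

(a) Up to sign, this product is a non-zero coefficient of the characteristic polynomial of an integer matrix. So it is at least one.

(b) Take $i_1<\dots<i_k$ with gaps of at least $q$, and let $2\le l\le k$. The points $z_{i_1},\dots,z_{i_{l-1}}$ lie in an $\mathcal F_{i_l-q}$-measurable affine hyperplane of $\mathbb R^{k-1}$. So $z_{i_l}$ is within $n^{-k-1}$ of their affine hull with probability at most $Cn^{-k-1}$. Whp this happens for no such tuple and no $l$.

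The product of these $k-1$ distances is $|\det(x_{i_1},\dots,x_{i_k})|$. Every set of at least $kq$ indices contains such a tuple, so its information matrix has determinant at least $n^{-C}$. This covers $S$, and $S_I$ for LTS.

For RLS, the bound for $S$ makes $\tilde v$ admissible, so Lemma A.4(a) applies. Whp, $I$ then contains all but $\mathrm{O}_{\mathsf P}(L)$ of the indices with $|\varepsilon_i|\le c/2$. It therefore has at least $kq$ elements whp. □

## B Proof of the Counterexample Results

Assume (4.1), with either $\nu=0$ or $\nu\to\infty$. Then $m\to\infty$ and $mJ/n\to1/2$. Appendix A applies with $L=J$. Limits of random variables are in probability unless stated otherwise.

### B.1 Preliminary results on the design

The column space of $X$ is that of the matrix $F$ with rows $f_i'$, where

$$f_i=(1,0,D_0)'\ \text{ on }B_0,\qquad f_i=(1,2^{j-J-1},D_j)'\ \text{ on }B_j,\ j\ge1.$$

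By (4.3), $|D_j|\le2$ for $j\ge1$. Let $I_0=\{i:|\varepsilon_i|\le c\}$. Define $Z_j(\chi)=m^{-1/2}\sum_{i\in B_j}\chi(\varepsilon_i)$ for

$$\chi_0(e)=e1_{(|e|\le c)},\qquad\chi_1(e)=e,\qquad\chi_2(e)=e^2-1.$$

Suppose $Y=Y_n$ has bounded second moment, and $(H_1,Y)$ converges in distribution to a centred normal pair $(H,Y_\infty)$ with $\mathsf{Var}H>0$. Uniform integrability then gives

$$\mathsf Ed_1Y\to(2/\pi)^{1/2}\,\mathsf{Cov}(H,Y_\infty)/(\mathsf{Var}H)^{1/2}.\tag{B.1}$$

This applies to $Y=Z_1(\chi)$ in all three examples, by the Lindeberg theorem. In Example 1 the summands of $W_1$ are bounded by $m^{-1/4}$, and $\mathsf{Var}W_1\to8\varphi(c)$. In Example 3 we have $H_1=m^{-1/2}\sum_{B_1}(\varepsilon_i^3-3\varepsilon_i)+\mathrm{o}_{\mathsf P}(1)$. In each case also $\mathsf Ed_1\to0$. Writing $\varrho(\chi)=\lim\mathsf Ed_1Z_1(\chi)$, we find

$$\begin{aligned}
\text{Example 1:}\quad&\varrho(\chi_1)=\varrho_*=\big(2/[\pi\{1+8\varphi(c)\}]\big)^{1/2},\qquad\varrho(\chi_0)=\tau_2\varrho_*;\\
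\text{Example 2:}\quad&\varrho(\chi_1)=\{2/(3\pi)\}^{1/2},\qquad\varrho(\chi_2)=2\varrho(\chi_1);\\
\text{Example 3:}\quad&\varrho(\chi_0)=(\tau_4-3\tau_2)/(3\pi)^{1/2}=-2c^3\varphi(c)/(3\pi)^{1/2}.
\end{aligned}$$

**Lemma B.1.** *(a) Let $Y_j(t)$, $|t|\le2$, be a function of $t$ and the errors in $B_j$, the same function for $j=1,\dots,J$. Suppose $\mathsf EY_j(t)=0$ and $\mathsf EY_j^2(t)\le C$. If $\frac12\mathsf Ed_1\{Y_1(t+1)-Y_1(t-1)\}\to y$ uniformly in $|t|\le1$, then $J^{-1}\sum_{j=1}^JY_j(D_j)\to y$.*

*(b) For $\chi=\chi_0,\chi_1,\chi_2$, we have $n^{-1}m^{1/2}\sum_if_i\chi(\varepsilon_i)\to\{0,0,\varrho(\chi)/2\}'$.*

*(c) We have $n^{-1}F'F\to\Gamma$ and $n^{-1}\sum_{I_0}f_if_i'\to\tau_0\Gamma$, where*

$$\Gamma=\begin{pmatrix}1&1/2&0\\1/2&1/2&0\\0&0&\Gamma_{33}\end{pmatrix},\qquad\Gamma_{33}=2/3+1_{(\nu>0)}.$$

**Proof of Lemma B.1:** (a) Put $t=D_{j+1}/2$, which depends only on later blocks. Then

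$$Y_j(D_j)=\tfrac12\{Y_j(t+1)+Y_j(t-1)\}+\tfrac12d_j\{Y_j(t+1)-Y_j(t-1)\}.$$

The conditional mean given the later blocks is therefore $y+\mathrm{o}(1)$, uniformly. The deviations from these conditional means are martingale differences in reverse time, with bounded variance.

(b) The first two columns of $F$ are bounded and non-random, so they contribute $\mathrm{O}_{\mathsf P}(n^{1/2})=\mathrm{o}_{\mathsf P}(nm^{-1/2})$. So does block $B_0$ in the third column. The rest is $m^{1/2}\sum_jD_jZ_j(\chi)$. Apply (a) with $Y_j(t)=tZ_j(\chi)$.

(c) The digits are independent signs with a common mean that tends to zero. The covariances of the $D_j$, and those of the $D_j^2$, decay geometrically. Hence $J^{-1}\sum_{j=1}^JD_j\to0$ and $J^{-1}\sum_{j=1}^JD_j^2\to4/3$. The second column of $F$ equals one on $B_{J+1}$, and its other entries sum to at most $m$. If $\nu>0$, then $\nu D_0/n\to0$ and $\nu D_0^2/n\to1$. This gives the first limit.

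Since $f_i$ is constant on blocks, $\sum_if_if_i'\{1_{(i\in I_0)}-\tau_0\}$ has expected norm at most $C(Jm^{1/2}+n^{1/2})$, plus $CD_0^2\nu^{1/2}$ if $\nu>0$. This is $\mathrm{o}(n)$, which gives the second limit. □

By Lemma B.1, the full sample fit satisfies

$$\tilde v=F\tilde\gamma,\qquad m^{1/2}\tilde\gamma\to(0,0,\gamma)',\qquad\gamma=\varrho(\chi_1)/(2\Gamma_{33}).\tag{B.2}$$

The largest full sample leverage is $\mathrm{O}_{\mathsf P}(1/n)$ if $\nu=0$, and $\mathrm{O}_{\mathsf P}(1/\nu)$ otherwise.

### B.2 Proof of Theorem 4.1

Here $\gamma=3\varrho_*/4<1$. Let $u^\circ$ equal $\gamma m^{-1/2}D_j$ on $B_j$. This vector and the columns of $F$ are admissible by Lemma A.1.

1. *No clipping occurs.* By Lemma B.1(c), whp every $v$ in the column space satisfies $\|v\|_\infty\le Cn^{-1/2}|v|$. If such a vector has $\|v\|_\infty>1$, then

$$|[v]_1|\ge|v|/\|v\|_\infty\ge n^{1/2}/C.$$

Lemma A.4 excludes this for the fitted vectors, since $J=\mathrm{o}(n)$. So whp $\mathcal B$ is empty and $Q=0$. Moreover, $\|u\|_\infty=\mathrm{O}_{\mathsf P}\{(J/n)^{1/2}\}$.

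2. *Leverage.* The sets $I$ and $I_0$ differ only where $||\varepsilon_i|-c|\le\|u\|_\infty+|r-c|=\mathrm{o}_{\mathsf P}(1)$. There are $\mathrm{o}_{\mathsf P}(n)$ such indices. Thus $n^{-1}\sum_If_if_i'\to\tau_0\Gamma$, and Assumption 2.2(ii) holds with $\kappa=0$.

3. *The selecting fit satisfies $|u-u^\circ|=\mathrm{o}_{\mathsf P}(J^{1/2})$.* For RLS this follows from (B.2). For LTS, apply Lemma A.3 to the normal equations, with $p=1$, $u=v=\hat v$ and the columns of $F$ as weights. By (2.2),

$$0=\textstyle\sum_if_i\chi_0(\varepsilon_i)-\tau_2F'\hat v+\mathrm{O}_{\mathsf P}(\Delta).$$

We have $\Delta=\mathrm{o}(nm^{-1/2})$ and $\varrho(\chi_0)=\tau_2\varrho_*$. So Lemma B.1 gives $\hat v=F\hat\gamma$ with $m^{1/2}\hat\gamma\to(0,0,\gamma)'$, as required.

4. *Replacing the fit.* By (A.5), $n|r-c|=\mathrm{o}_{\mathsf P}\{(nJ)^{1/2}\}$. Item 3 and (A.2) then give $R_p=R_p(u^\circ,0,c)+\mathrm{o}_{\mathsf P}(\Delta)$. Here $R_p(u^\circ,0,c)=m^{1/4}\sum_{j=1}^JY_j(D_j)$, where

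$$Y_j(t)=m^{-1/4}\textstyle\sum_{i\in B_j}\{g_p(\varepsilon_i;\gamma tm^{-1/2},0,c)-\mathsf E_eg_p(e;\gamma tm^{-1/2},0,c)\}.$$

These variables are centred with bounded variance for $|t|\le2$.

5. *Fluctuations at the cut-off.* Let $p\in\{1,3\}$ and $|t|\le1$, and let $\mathcal I_t$ be the interval with endpoints $\gamma m^{-1/2}(t\pm1)$. Almost surely, $Y_1(t+1)-Y_1(t-1)$ is $m^{-1/4}$ times the centred sum over $B_1$ of

$$\varepsilon_i^p\{1_{(\varepsilon_i\in c+\mathcal I_t)}-1_{(\varepsilon_i\in-c+\mathcal I_t)}\}.$$

This summand is $c^p+\mathrm{o}(1)$ on two intervals of length $2\gamma m^{-1/2}$, and zero elsewhere. Both intervals lie in the set counted by $W_1$, because $\gamma<1$. Hence the difference has limiting variance $4\gamma c^{2p}\varphi(c)$. Its limiting covariance is $4\gamma c^p\varphi(c)$ with $W_1$, and zero with $Z_1(\chi_1)$.

The Lindeberg condition holds along every sequence $t_n\in[-1,1]$. So (B.1) gives, uniformly in $t$,

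$$\tfrac12\mathsf Ed_1\{Y_1(t+1)-Y_1(t-1)\}\to2\varrho_*\gamma c^p\varphi(c).$$

6. *Conclusion.* Apply Lemma B.1(a). Since $Jm^{1/4}/\Delta\to2^{-1/4}$ and $2\varrho_*\gamma=3/[\pi\{1+8\varphi(c)\}]$, we get

$$R_3-aR_1=\{\omega_3\delta+\mathrm{o}_{\mathsf P}(1)\}\Delta.$$

Insert this in (A.6), where $Q=0$ whp and $J=\mathrm{o}(\Delta)$. Finally, (A.5) gives $\omega_3\hat T_3=n^{-1/2}M_3\{1+\mathrm{O}_{\mathsf P}(n^{-1/2}+\Delta/n)\}$, and the result follows. □

### B.3 Proof of Theorem 4.2

Let $K=K_n\to\infty$ with $K\le\log n$, and put $J=\lceil Kn^\alpha\rceil$. Items 1–4 show that Assumption 2.2(ii) holds and $\hat T^2\to\infty$ for every such sequence. Part (a) then follows with $K=\min(L/n^\alpha,\log n)$, since $J=\mathrm{O}(L)$.

1. *LTS, or RLS with $\kappa\le5/12$.* Here $\alpha=1/3$. Apply Theorem 4.1.

2. *OLS with $\kappa\le1/4$.* Here $\alpha=1/2$. Use Example 2 with $\nu=0$, so that the leverages are $\mathrm{O}_{\mathsf P}(1/n)$. We have

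$$M_3=\textstyle\sum_i\psi_3(\varepsilon_i)-3\sum_i\tilde v_i\chi_2(\varepsilon_i)+3\sum_i\tilde v_i^2\varepsilon_i-\sum_i\tilde v_i^3.$$

By (B.2) and Lemma B.1(b), $J^{-1}\sum_i\tilde v_i\chi_2(\varepsilon_i)\to\gamma\varrho(\chi_2)=1/\pi$. The fit is constant on blocks and $\|\tilde v\|_\infty=\mathrm{O}_{\mathsf P}(m^{-1/2})$. So the last two sums are $\mathrm{O}_{\mathsf P}\{m^{-1}(Jm^{1/2}+n^{1/2})\}$ and $\mathrm{O}_{\mathsf P}(nm^{-3/2})$, both of which are $\mathrm{o}_{\mathsf P}(J)$. Since $J/n^{1/2}\to\infty$ and $\hat\sigma\to1$, we get $\hat T_3\to-\infty$.

In the remaining two cases $\alpha=3/4-\kappa$. Take $\nu=\lceil Kn^{1-2\kappa}\rceil$, so that

$$1/\nu=\mathrm{O}(n^{2\kappa-1}),\qquad D_0^2/m\sim2J/\nu\to\infty,\qquad J^2/\nu\sim Kn^{1/2}.\tag{B.3}$$

3. *OLS with $\kappa>1/4$.* Use Example 2. The leverage condition holds by (B.3). On $B_0$, (B.2) gives $\tilde v_i=\{\gamma+\mathrm{o}_{\mathsf P}(1)\}D_0m^{-1/2}$ with $\gamma>0$. Hence $\sum_i\tilde v_i^4\ge c_1Kn^{1/2}$ whp. Lemma A.6 gives $M_2=n+\mathrm{O}_{\mathsf P}(n^{1/2})$ and $M_4=3n+\sum_i\tilde v_i^4+\mathrm{O}_{\mathsf P}(n^{1/2})$. So $\hat T_4\to\infty$.

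4. *RLS with $\kappa>5/12$.* Use Example 3.

4.1. *First stage.* The digits depend only on deviations from block means. By normality they are independent of all the block means. The rows of $F$ are constant on blocks, so $F'\varepsilon$ is $\mathsf N(0,F'F)$ given $F$. Thus $\tilde\gamma$ and $r-c$ are $\mathrm{O}_{\mathsf P}(n^{-1/2})$. The fit $\tilde v_i$ is $\mathrm{O}_{\mathsf P}(\nu^{-1/2})$ on $B_0$, and uniformly $\mathrm{O}_{\mathsf P}(n^{-1/2})$ elsewhere.

It follows that $I$ and $I_0$ differ at $\mathrm{O}_{\mathsf P}(\nu^{1/2})$ indices in $B_0$, and at $\mathrm{O}_{\mathsf P}(n^{1/2})$ other indices. Whp, all of these have $|\varepsilon_i|\le2c$. Therefore

$$n^{-1}\textstyle\sum_If_if_i'\to\tau_0\Gamma,\qquad\sum_If_i\varepsilon_i=\sum_if_i\chi_0(\varepsilon_i)+\mathrm{O}_{\mathsf P}(n^{1/2}),\qquad\#(I\cap B_0)/\nu\to\tau_0.$$

In particular, the retained leverages are $\mathrm{O}_{\mathsf P}(1/\nu)$, as required.

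4.2. *Second stage.* By Lemma B.1(b), the coefficient $\hat\gamma$ on $F$ satisfies $m^{1/2}\hat\gamma\to(0,0,\gamma_0)'$, where $\gamma_0=\varrho(\chi_0)/(2\tau_0\Gamma_{33})\ne0$. On $I\cap B_0$ the errors are bounded, while $\hat v_i=\{\gamma_0+\mathrm{o}_{\mathsf P}(1)\}D_0m^{-1/2}$ diverges. So whp these indices belong to $\mathcal B$, and $Q\ge c_1Kn^{1/2}$ by (B.3).

Since $\alpha<1/3$, we have $\Delta=\mathrm{o}(n^{1/2})$. Then (A.5) gives

$$\tau_0\hat\mu_4=\{\tau_4+Q/n+\mathrm{O}_{\mathsf P}(n^{-1/2})\}\{1+\mathrm{O}_{\mathsf P}(n^{-1/2})\},$$

so that $\hat T_4\to\infty$.

5. *Part (b).* Use the same models with a fixed integer $K$. Assumption 2.2(i) holds with $L=n^\alpha$. The leverage bounds above used only that $\nu=0$ or $\nu\to\infty$. This remains true unless $\kappa=1/2$, in which case Assumption 2.2(ii) is automatic.

Suppose no fixed $K$ gives $\liminf_n\mathsf P(\hat T^2>t)\ge1-\epsilon$. Then there are $n_1<n_2<\cdots$ with $\log n_l\ge l$, such that the model with $K=l$ and $n=n_l$ has $\mathsf P(\hat T^2>t)<1-\epsilon$. The sequence defined by $K_n=l$ for $n_l\le n<n_{l+1}$ contradicts items 1–4. □
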